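\documentclass[12pt]{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\newtheorem{theorem}{\bf{Theorem}}[section]
\newtheorem{lemma}{\bf{Lemma}}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\tO}{\tilde{O}}
\newcommand{\fr}{\mathrm{fr}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1.}}

\begin{document}
\begin{center}
{\large A Sharp Breakdown Threshold for Additively Iterated Bootstrap Confidence Regions for Parameter Vectors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For a sufficiently smooth parameter, each of a fixed number of rounds of bootstrap calibration improves the order of the coverage error. This paper lets the number $k$ of rounds grow with the sample size $n$, and shows that the iteration is unstable even in regular problems. We study the percentile ellipsoid for a $d$-dimensional function of a mean vector, with repeated additive corrections to the nominal level and no Monte Carlo error. Suppose that all moments are finite, that polynomials of the data satisfy Cram\'er's condition, and that the function has smoothness $s>2$ and a gradient of full rank. After a bounded number of rounds the coverage error is at most $n^{-(s-1)/2+o(1)}\lambda_d^k$, where $\lambda_d>1$ is one minus the minimum of a normalized Bessel function. For $d\ge2$ the resulting threshold $k=(s-1)\log n/(2\log\lambda_d)$ is sharp, as explicit parameters show. Moreover, for $d\ge2$ the first $k_n$ iterates are all consistent for every infinitely differentiable parameter if and only if $k_n=O(\log n)$. Repeated prepivoting is guaranteed a polynomial error rate in exactly the same range. Finally, for a binomial proportion near a particular value, and for most $n$, additive iteration doubles the leading term of the error in each round until it is of constant order.
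\end{abstract}
keywords: Bessel Function, Bootstrap Calibration, Bootstrap Percentile Method, Edgeworth Expansion, Iterated Bootstrap Method, Prepivoting, Smooth Function Model.

\section{Introduction}

The iterated bootstrap estimates the coverage error of a confidence region by resampling, and adjusts the nominal level to remove it. The method is due to Hall (1986), Beran (1987) and Loh (1987). Hall and Martin (1988) formulated it as a general principle that can be applied repeatedly. In the smooth function model each application gains a factor $n^{-1}$ for a two-sided interval; see Martin (1990) and Hall (1992). Later work has concentrated on the cost of the method (Lee and Young, 1995; Chang and Hall, 2015). For parameter vectors, Ghosh and Polansky (2013) found that the percentile ellipsoid tends to undercover while the percentile-$t$ ellipsoid can be very large. They obtained a coverage error of order $n^{-2}$ by making one additive correction to the level of the percentile ellipsoid.

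These results hold the number of iterations fixed, and they suggest that only computation stands in the way of further improvement. Less is known about long iteration. Davidson (2017) studied it numerically in a finite model. Shimodaira (2008) used Fourier analysis to study its convergence for tests of nearly flat regions in a normal model. For bias correction, which is a linear problem, Sch\"afer (2024) gave rates of convergence for polynomial functionals. Jiao, Han and Weissman (2017) showed that in the binomial model the bias converges to the error of Lagrange interpolation, which can be large. To our knowledge it has not been determined how many rounds of coverage calibration the nonparametric bootstrap tolerates in the smooth function model. That is the question answered here.

Let $\theta$ have dimension $d$, let $\omega$ be uniform on the unit sphere of $\mathbb{R}^d$, and define
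\begin{equation}\label{eq:lambda}
L_d(t)=E\cos(t\omega_1)=\Gamma(d/2)(2/t)^{d/2-1}J_{d/2-1}(t),\qquad
\lambda_d=1-\min_tL_d(t).
\end{equation}
The Bessel function changes sign, so $1<\lambda_d\le2$. The reason that this constant matters is as follows. A correction $u(\hat F)$ to the nominal level affects coverage only for samples that put $\theta$ near the boundary of the region. In standardized coordinates these samples have $\hat\theta$ on a sphere about $\theta$. The correction that remains to be made is therefore $u$ minus a spherical average of $u$. If $u$ varies slowly the two nearly cancel, which is the classical gain. If $u$ oscillates on the scale of the region, the average can have the wrong sign, and the error is multiplied by as much as $\lambda_d$. Such oscillations are initially very small, but they grow geometrically.

We make this argument rigorous for the nonparametric bootstrap. Assuming all moments and a Cram\'er condition, we prove that $(i)$ for a parameter of smoothness $s>2$, the error after $k\ge k_0$ additive corrections is at most $n^{-(s-1)/2+o(1)}\lambda_d^k$; $(ii)$ when $d\ge2$ and $s$ is not an odd integer, an explicit parameter attains this bound and its error reaches constant order; and $(iii)$ when $d\ge2$, a generic infinitely differentiable parameter does not tolerate more than $O(\log n)$ rounds, in the sense of Theorem \ref{T:smooth}. We also prove a weaker form of $(iii)$ for prepivoting. For lattice data we show that the additive iteration can break down for the mean itself.

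Section 2 defines the regions and treats means. Section 3 contains the main results, for functions of a mean vector. Section 4 evaluates the constants, Section 5 discusses what remains open, and Appendix A gives the proofs.

\section{Iterated bootstrap confidence regions for a mean vector}

Let $Z_1,\ldots,Z_n$ be a random sample from a distribution $F$ on $\mathbb{R}^q$. For a distribution $G$, let $\hat G$ be the empirical distribution of $n$ draws from $G$, and let $P_G$ be the corresponding probability. In this section $\theta(G)$ is the mean of $G$, so $d=q$, and $\Omega(G)$ is its covariance matrix. Put $|x|_G=|\Omega(G)^{-1/2}x|$, with any fixed convention if $\Omega(G)$ is singular, and
\[
U(G,\theta)=P_G\{|\theta(\hat G)-\theta(G)|_G<|\theta(G)-\theta|_G\}.
\]
The bootstrap percentile ellipsoid with nominal level $\beta$ is
\[
\mathcal{R}_{BP}(\beta)=\{\theta:U(\hat F,\theta)\le\beta\}.
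\]
It is empty for $\beta<0$ and is the whole space for $\beta\ge1$.

Fix the target coverage $\alpha\in(0,1)$. Starting from $\beta_0\equiv\alpha$, define
\begin{equation}\label{eq:iter}
\begin{split}
\beta_{k+1}(G)&=\beta_k(G)+u_k(G),\\
u_k(G)&=\min\{u:P_G[U(\hat G,\theta(G))\le\beta_k(\hat G)+u]\ge\alpha\}.
\end{split}
\end{equation}
This is the additive form of the iteration of Hall and Martin (1988). The region $\mathcal{R}_{BP}(\beta_1(\hat F))$ is the double bootstrap ellipsoid considered by Ghosh and Polansky (2013). We write
\[
e_{n,k}=P_F\{\theta(F)\in\mathcal{R}_{BP}(\beta_k(\hat F))\}-\alpha,\qquad
N_n(\varepsilon)=\inf\{k:|e_{n,k}|>\varepsilon\},
\]
and call $N_n(\varepsilon)$ the \textit{breakdown index}. Throughout, $H$ is the distribution function of the length of a $d$-variate standard normal vector, and $H(r)=\alpha$.

Except in Theorem \ref{T:binom}, we make the following assumptions.
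\begin{enumerate}
\item All moments of $Z\sim F$ are finite, and its covariance matrix is nonsingular.
\item If $P_1,\ldots,P_m$ are polynomials and $1,P_1(Z),\ldots,P_m(Z)$ are linearly independent random variables, then $\limsup_{|t|\to\infty}|E\exp\{i\sum_jt_jP_j(Z)\}|<1$.
\end{enumerate}
Assumption 2 holds whenever $Z$ is a polynomial function of a random vector that has an absolutely continuous component; see Bhattacharya and Ghosh (1978).

\begin{theorem}\label{T:mean}
Under Assumptions 1--2, for all $C,m>0$ there is a $k_0$ such that the regions for the mean vector satisfy $\max_{k_0\le k\le C\log n}|e_{n,k}|=O(n^{-m})$.
\end{theorem}

Without Assumption 2 the behavior is very different. For binomial data, coverage probabilities oscillate with amplitude $n^{-1/2}$ (Brown, Cai and DasGupta, 2002). One might expect iteration merely to leave this oscillation in place. It can instead amplify it.

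\begin{theorem}\label{T:binom}
Let $d=1$ and $r>1$. Let $F$ be Bernoulli with mean $\pi_n=\pi_*+O(n^{-1/2})$, where $\pi_*=(1-r^{-2})/2$, and put $x_n=r\{n\pi_n(1-\pi_n)\}^{1/2}$. For each $\rho\in(0,1/4)$ there is a $c>0$ such that
\[
e_{n,k}=-(-1)^{\lfloor2x_n\rfloor}\frac{2^{k-2}H'(r)}{\{n\pi_*(1-\pi_*)\}^{1/2}}
+O\left(n^{-1/2}+2^kn^{-1}\log^2n\right),
\]
uniformly over $2^k\le cn^{1/2}$ and over those $n$ for which $x_n$ is at distance at least $\rho$ from $\frac12\mathbb{Z}$. For these $n$ and all small $\varepsilon$, $N_n(\varepsilon)=\frac12\log_2n+O(1)$.
\end{theorem}

If $\pi_n=\pi_*$, then $x_n$ is equidistributed modulo one, and the theorem applies to a proportion $1-4\rho$ of all sample sizes. Half of these give undercoverage. The growth factor $2$ is $\lambda_1$. The next section shows that the instability is not caused by discreteness, which only supplies the initial oscillation.

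\section{Functions of mean vectors}

Let $\eta(G)$ and $\Psi(G)$ be the mean and covariance matrix of $G$. Consider the smooth function model $\theta(G)=A(\eta(G))$, where $A:\mathbb{R}^q\to\mathbb{R}^d$, and let $\Omega(G)=\nabla A\,\Psi(G)\,\nabla A'$ with the gradient evaluated at $\eta(G)$. The definitions of Section 2 apply without change. We add one assumption.
\begin{enumerate}
\item[3.] The gradient of $A$ at $\eta(F)$ has rank $d$.
\end{enumerate}
We say that $A$ has \textit{smoothness} $s$ if, near $\eta(F)$, its derivatives of order $\lceil s\rceil-1$ are H\"older continuous with exponent $s-\lceil s\rceil+1$.

\subsection{Additive Iteration}

\begin{theorem}\label{T:upper}
Let Assumptions 1--3 hold, and let $A$ have smoothness $s>2$. Then $e_{n,k}\to0$ for each fixed $k$. There is a $k_0$ such that, for every $\iota>0$ and all large $n$,
\[
|e_{n,k}|\le n^{-(s-1)/2+\iota}\lambda_d^k\qquad\text{for all }k\ge k_0.
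\]
In particular, $\liminf_nN_n(\varepsilon)/\log n\ge(s-1)/(2\log\lambda_d)$ for every $\varepsilon>0$.
\end{theorem}

Thus any choice $k\to\infty$ with $k=o(\log n)$ gives an error of at most $n^{-(s-1)/2+o(1)}$, without knowledge of $s$. The next result shows that both factors in the bound are really present.

\begin{theorem}\label{T:sharp}
Let $q=d\ge2$, and let $F$ satisfy Assumptions 1--2 with mean $0$ and covariance matrix $I$. Let $s>2$ not be an odd integer, and let $A(\eta)=\eta(1\pm|\eta|^{s-1})$, which has smoothness $s$. There is a constant $\gamma=\gamma(d,s,\alpha)\ne0$ such that
\[
e_{n,k}\sim\pm\gamma\,n^{-(s-1)/2}k^{-1/2}\lambda_d^k
\]
whenever $n,k\to\infty$ and the right side tends to zero. For all small $\varepsilon>0$,
\[
N_n(\varepsilon)=\frac{(s-1)\log n+\log\log n}{2\log\lambda_d}+O(1).
\]
\end{theorem}

The data in Theorem \ref{T:sharp} may be standard normal, the parameter is fixed and may have any finite number of derivatives, and one of the two signs gives undercoverage. The constant $(s-1)/(2\log\lambda_d)$ in Theorem \ref{T:upper} is best possible for odd $s$ as well, since one may apply Theorem \ref{T:sharp} with a slightly larger $s$.

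Infinite differentiability does not remove the problem. Give $C^\infty(\mathbb{R}^q,\mathbb{R}^d)$ the topology of locally uniform convergence of all derivatives. A set is \textit{residual} if it contains a countable intersection of dense open sets.

\begin{theorem}\label{T:smooth}
Let $q\ge d\ge2$, let $F$ satisfy Assumptions 1--2, and let $k_n$ be any sequence of positive integers. Then $\max_{k\le k_n}|e_{n,k}|\to0$ for every $A\in C^\infty$ satisfying Assumption 3 if and only if $k_n=O(\log n)$. If $k_n/\log n$ is unbounded, then for a residual set of $A\in C^\infty$,
\[
\limsup_{n\to\infty}\max_{k\le k_n}|e_{n,k}|\ge\varepsilon_0,
\]
where $\varepsilon_0>0$ depends only on $d$ and $\alpha$.
\end{theorem}

\subsection{Repeated Prepivoting}

The other standard form of iteration is that of Beran (1987). Put $U_0=U$ and
\[
U_{k+1}(G,\theta)=P_G\{U_k(\hat G,\theta(G))<U_k(G,\theta)\},
\]
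and let $e^P_{n,k}$ be the coverage error of $\{\theta:U_k(\hat F,\theta)\le\alpha\}$. Apart from the treatment of ties, this agrees with (\ref{eq:iter}) for $k=1$. It differs for larger $k$, but has the same instability.

\begin{theorem}\label{T:prepivot}
Let $q\ge d\ge2$ and let $F$ satisfy Assumptions 1--2.
\begin{enumerate}
\item[(i)] If $A\in C^\infty$ satisfies Assumption 3, then for all $C,m>0$ there is a $k_0$ such that $\max_{k_0\le k\le C\log n}|e^P_{n,k}|=O(n^{-m})$.
\item[(ii)] If $k_n/\log n$ is unbounded, then for a residual set of $A\in C^\infty$ and every $\iota>0$, $\max_{k\le k_n}|e^P_{n,k}|\ge n^{-\iota}$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

\section{A Numerical Illustration}

Table \ref{table:1} gives the growth factor and the coefficient of $(s-1)\log n$ in the threshold. Over this range the instability weakens as the dimension of the parameter increases. Neither constant depends on $\alpha$, on $F$, or on the number of nuisance parameters.

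\begin{table}[h]
\caption{The growth factor and the threshold coefficient.}
\label{table:1}
\begin{center}
\begin{tabular}{cccccc}
\hline
$d$ & 1 & 2 & 3 & 4 & 5\\
\hline
$\lambda_d$ & 2 & 1.403 & 1.217 & 1.132 & 1.086\\
$1/(2\log\lambda_d)$ & 0.72 & 1.48 & 2.54 & 4.02 & 6.05\\
\hline
\end{tabular}
\end{center}
\end{table}

For $\alpha=0.95$ in Theorem \ref{T:binom} we have $\pi_*=0.370$, and the leading term has size $0.061\cdot2^kn^{-1/2}$. With $n=500$ and $\pi_n=\pi_*$ we get $x_n=21.16$, and the leading term is $-0.0027\cdot2^k$. These are values of the asymptotic formulas, not simulation results.

\section{Discussion}

The gain from each bootstrap iteration does not accumulate indefinitely. Calibration removes the slowly varying part of the coverage error and amplifies a part that oscillates on the scale of the region. Under our assumptions and for $d\ge2$, the worst-case number of additive corrections that can safely be made is logarithmic in $n$, with an explicit constant.

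Several questions are not settled here. For analytic parameters under Assumptions 1--3, including the mean vector, we show that $N_n(\varepsilon)/\log n\to\infty$, but not whether breakdown eventually occurs. For $d=1$ we do not prove that Theorem \ref{T:upper} is sharp. For prepivoting we prove the loss of every polynomial rate, but not an error of constant order. The theorems locate the first breakdown and do not describe later iterates, and they concern bootstrap probabilities computed exactly.

\appendix
\section{Proofs}

We replace resampling by a recursion for functions on a Euclidean space, and then linearize that recursion. Two devices are borrowed from other fields. Inequality (\ref{eq:LY}) is of the type used by Lasota and Yorke (1973). The passage from linear to nonlinear growth follows the pattern of Guo and Strauss (1995) and, for Theorem \ref{T:prepivot}, of Grenier (2000).

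Write $\lambda=\lambda_d$ and $\delta=n^{-1/4}$, and let $n$ be large. The symbol $\tO(x)$ denotes a quantity uniformly bounded by $xn^{o(1)}$, and \textit{negligible} means $O(n^{-m})$ for every $m$. Fix $\nu>1/2$, a constant $C_0>\nu/\log\lambda$, and an integer $M\ge C_0+\nu+1$. Put $\epsilon_n=n^{-\nu}$ and $\bar k=\lceil C_0\log n\rceil$. At most $\bar k+1$ iterations are considered.

By affine equivariance we may take $\eta(F)=0$ and $\Psi(F)=I$. Let $1,\psi_1,\psi_2,\ldots$ be polynomials that form an orthonormal basis for the polynomials in $L^2(F)$, with $\psi_1,\ldots,\psi_q$ the coordinate functions. Define
\[
h_i(G)=n^{1/2}\int\psi_i\,dG,\qquad z=h(\hat G)-h(G).
\]
If $G$ is carried by the support of $F$, each moment of the $\psi_i$ under $G$ is a polynomial in finitely many of the $n^{-1/2}h_i(G)$.

\begin{lemma}\label{L:edge}
Fix $D$ and retain the first $D$ coordinates of $z$. There are a sequence $\ell=n^{o(1)}$ with $\ell\ge\log^2n$, a function $p=\sum_{l=1}^{2M+1}n^{-l/2}p_l(h,z)$ with polynomial $p_l$, and classes $\mathcal{G}_0=\{F\}$ and $\mathcal{G}_1\subset\mathcal{G}_2\subset\cdots$, such that uniformly over $j\le\bar k+3$ and $G\in\mathcal{G}_j$:
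\begin{enumerate}
\item[(a)] The first $D$ coordinates of $h(G)$, and those occurring in $p$, are bounded by $j\ell$. Except with negligible probability, $\hat G\in\mathcal{G}_{j+1}$ and $|z|_\infty\le\ell/2$.
\item[(b)] If $\xi$ is an independent standard normal vector, the law of $z+n^{-M-1}\xi$ is within $O(n^{-M})$ in total variation of the measure with density $1+p(h(G),\cdot)$ relative to $N(0,I)$.
\end{enumerate}
Integrating out the last coordinates of $z$ gives the function $p$ for a smaller $D$.
\end{lemma}

\pf{Proof} Let $\psi=(\psi_1,\ldots,\psi_D)$. Choose $D^*$ so that its moments of order at most $2M+4$ involve only $h_1,\ldots,h_{D^*}$. By Assumption 1 we can choose $\ell$ so that $\Xi=\{\max_{i\le D^*}|\psi_i|\le\ell^{1/2}\}$ has a complement of negligible $F$-measure. For $j\ge1$, let $\mathcal{G}_j$ consist of the distributions on $\Xi\cap\mathrm{supp}\,F$ for which $\max_{i\le D^*}|h_i|\le j\ell$, and for which the characteristic function $\chi_G$ of $\psi$ is within $j\delta$ of $\chi_F$ on $|t|\le n^{M+1}$. Hoeffding's inequality, applied to each $\psi_i$ and to $e^{it'\psi}$ on a grid of mesh $1/n$, proves (a). For $G=F$ one first conditions on the sample lying in $\Xi$.

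Part (b) is the usual Fourier argument (Bhattacharya and Rao, 1976). The relevant moments under $G$ converge uniformly to those under $F$. For $|t|\le n^{1/10}$, Taylor expansion of $n\log\chi_G(n^{-1/2}t)$ gives
\[
Ee^{it'z}=e^{-|t|^2/2}\Big\{1+\sum_{l=1}^{2M+1}n^{-l/2}\tilde p_l(h,it)\Big\}+\tO(n^{-M-1})e^{-|t|^2/4}
\]
with polynomial $\tilde p_l$. This defines $p$, and setting coordinates of $t$ to zero proves the last assertion. For $n^{1/10}\le|t|\le n^{M+3/2}$ we have $|\chi_G(n^{-1/2}t)|\le1-c\min(|t|^2/n,1)$, by Taylor's formula near zero and Assumption 2 elsewhere. For larger $t$ the characteristic function of $n^{-M-1}\xi$ has negligible integral. The Lebesgue densities therefore differ by $\tO(n^{-M-1})$, and both measures have negligible mass outside $|z|_\infty\le\ell$. $\Box$

\medskip
We now define the local recursion. A bar denotes the first $d$ coordinates of a vector. Put $a(h)=n^{1/2}A(n^{-1/2}(h_1,\ldots,h_q))$. We allow $A$ to depend on $n$, and assume that
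\begin{equation}\label{eq:close}
a-a^0\text{ and its first two derivatives are }\tO(\epsilon_n)\text{ for }|h|_\infty\le\ell^2.
\end{equation}
Here $a^0$ is formed in the same way from a fixed polynomial $A^0$, normalized by affine equivariance so that $A^0(0)=0$ and $\nabla A^0(0)=(I_d,0)$. A superscript $0$ always refers to $A^0$. Write $\Omega(G)=V(h(G))$ and
\[
S(h,z)=|V(h)^{-1/2}\{a(h+z)-a(h)\}|,
\]
and define $R(h,z)$ likewise with $V(h+z)$ in place of $V(h)$. Both equal $|\bar z|+\tO(n^{-1/2})$.

Choose $D_0<D_1<\cdots$ so that $a$ and $V$ involve only the first $D_0$ coordinates, and the function $p$ for dimension $D_i$ involves only the first $D_{i+1}$ coordinates of $h$. Take $D=D_{5M+2}$, and set $h_i=0$ in $p$ for $i>D$. This does not alter the marginal for the first $D_{5M+1}$ coordinates of $z$.

Write $z=(\varrho\omega,y)$ with $\varrho=|\bar z|$. From now on $E$ integrates over uniform $\omega$ and an independent standard normal $y$ conditioned on $|y|_\infty\le\ell$. The conditioning has negligible effect. Functions $g(h,z)$ are considered for $h$ in a cube, $|y|_\infty\le\ell$ and $r/2\le\varrho\le2r$. The sum of the suprema of the Euclidean norms of the derivatives of orders $0,\ldots,m$ is denoted by $\|g\|_m$. For small $\|g\|_1$, define $\varrho_g$, $\Pi[g]$ and $Q[g]$ by
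\begin{gather*}
H(\varrho_g)+g(h,\varrho_g\omega,y)=t,\qquad
\Pi[g](t,h)=E\int_0^{\varrho_g}\{1+p(h,z)\}\,dH(\varrho),\\
\Pi[g](\alpha+Q[g](h),h)=\alpha.
\end{gather*}
If $g$ depends on $z$ only through its first $D_{5M+1}$ coordinates, Lemma \ref{L:edge} and the Lipschitz property of $g$ give, with $h=h(G)$,
\begin{equation}\label{eq:transfer}
P_G\{H(|\bar z|)+g(h,z)\le t\}=\Pi[g](t,h)+O(n^{-M}).
\end{equation}
The event is read as true for $\varrho<r/2$ and false for $\varrho>2r$, and the inequality may also be strict. Apply this to $\hat G$ and $g_S=H(S)-H(|\bar z|)$, using the wider range $r/3\le\varrho\le3r$. We obtain
\begin{equation}\label{eq:U}
\begin{split}
U(\hat G,\theta(G))&=H(|\bar z|)+f(h,z)+O(n^{-M}),\\
f(h,z)&=\Pi[g_S](H(R(h,z)),h+z)-H(|\bar z|).
\end{split}
\end{equation}
For $\varrho<r/2$ or $\varrho>2r$, monotonicity in $R$ shows that $U$ is bounded away from $\alpha$ on the corresponding side. Up to a negligible error, $f$ involves only the first $D_1$ coordinates of $h$ and $z$. By (\ref{eq:close}) and the implicit function theorem,
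\begin{equation}\label{eq:zeta}
\|f^0\|_2+\|p\|_2=\tO(n^{-1/2}),\qquad\|\zeta\|_1=\tO(\epsilon_n),\quad\text{where }\zeta=f-f^0.
\end{equation}
With $v^+(h,z)=v(h+z)$, the local version of (\ref{eq:iter}) is
\[
v_0=0,\qquad v_{k+1}=v_k+Q[f-v_k^+].
\]
A function with index $k$ is defined, and its norms are taken, on the cube $|h|_\infty\le(\bar k+2-k)\ell$.

To differentiate $Q$, let $z_g=(\varrho_g\omega,y)$, and let $\kappa_g$ be the value at $z_g$ of $H'(\varrho)(1+p)/\{H'(\varrho)+\partial_\varrho g\}$. Then
\begin{equation}\label{eq:slope}
\partial_t\Pi[g]=E\kappa_g=1+O(\|g\|_1+\delta).
\end{equation}
Taking $t=\alpha+Q[g]$, put
\[
\langle g_1\rangle_g=\frac{E\{\kappa_g\,g_1(h,z_g)\}}{E\kappa_g},\qquad
\langle g_1\rangle=Eg_1(h,r\omega,y),
\]
and define Markov operators $K_gw=\langle w^+\rangle_g$ and $Kw=\langle w^+\rangle$. Operator norms refer to the supremum norm. A constant is called \textit{absolute} if it depends only on $d$ and $\alpha$.

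\begin{lemma}\label{L:Q}
Let $g=g_0+g_1$, where $\|g_0\|_2\le\delta$ and $\|g_1\|_1$ is below an absolute constant. With absolute implied constants,
\begin{align}
Q[g]-Q[g_0]&=\langle g_1\rangle+O\{(\|g_1\|_1+\delta)\|g_1\|_1\},\label{eq:Q0}\\
\nabla Q[g]-\nabla Q[g_0]&=\langle\nabla_hg_1\rangle_g+O(\delta\|g_1\|_1).\label{eq:Q1}
\end{align}
Also $\kappa_g-1$, $\varrho_g-r$ and the first derivatives of $\varrho_g$ in $(h,\omega)$ are $O(\|g\|_1+\delta)$.
\end{lemma}

\pf{Proof} Monotonicity gives $|Q[g]|\le\|g\|_0+O(\delta)$. Implicit differentiation gives
\[
\partial_\tau Q[g_0+\tau g_1]=\langle g_1\rangle_{g_0+\tau g_1},\qquad
\nabla Q[g]=\langle\nabla_hg\rangle_g-\frac{E\int_0^{\varrho_g}\nabla_hp\,dH}{E\kappa_g}.
\]
The last assertion follows from the second formula and the equation for $\varrho_g$. Integrating the first formula over $\tau$ then gives (\ref{eq:Q0}). Since $g_0$ has bounded second derivatives, $\varrho_g-\varrho_{g_0}$ and $\kappa_g-\kappa_{g_0}$ are $O(\|g_1\|_1)$. Subtracting the second formula at $g$ and at $g_0$ gives (\ref{eq:Q1}), because every term other than $\langle\nabla_hg_1\rangle_g$ contains one of these differences and a derivative of $g_0$ or $p$. $\Box$

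\begin{lemma}\label{L:K}
For each $\Lambda>\lambda$, $\|(I-K)^k\|\le C\Lambda^k$, where $C$ may depend on $D$ and $\Lambda$. If $d\ge2$, then for each $m$ there are $c_m,C_m>0$, independent of $D$, such that
\begin{gather}
\|(I-K_{g_m})\cdots(I-K_{g_1})-(I-K)^m\|\le2m+1\quad\text{if all }\|g_i\|_1\le c_m,\label{eq:block}\\
\|(I-K)^m\nabla w\|_0\le(m+2)\|\nabla w\|_0+C_m\|w\|_0.\label{eq:parts}
\end{gather}
\end{lemma}

\pf{Proof} The first claim is trivial if $d=1$, so let $d\ge2$. The map $(\omega,\tilde\omega)\mapsto r(\omega+\tilde\omega)$ is a submersion off the null set $\omega=\pm\tilde\omega$. Hence a sum of two or more spherical steps has a density.

Up to a negligible error, $K$ is convolution with a measure $\mu$ whose Fourier transform at $(\bar\xi,\xi_y)$ is $L_d(r|\bar\xi|)e^{-|\xi_y|^2/2}$, and $\mu*\mu\in L^1$. A character of the Banach algebra of finite measures either is evaluation of the Fourier transform at a point, or vanishes on the ideal $L^1$. In the second case it sends $\mu$ to zero. The spectrum of $I-K$ in this algebra thus lies in $[0,\lambda]$, and the spectral radius formula proves the first claim.

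For (\ref{eq:block}), expand the product. The terms with one factor contribute at most $2m$. It suffices to show that a product of $j\ge2$ operators $K_{g_i}$ tends to $K^j$ in norm as $\max\|g_i\|_1+\delta\to0$, uniformly in $D$. For $j=2$, condition on the two vectors $y$. By Lemma \ref{L:Q} the weights tend uniformly to one, and the total displacement of $\bar h$ tends in $C^1$ to $r(\omega+\tilde\omega)$. All but an arbitrarily small part of the product of spheres is covered by finitely many patches on which $d-2$ further coordinates complete this map to a diffeomorphism. The same coordinates complete any $C^1$-close map, so the change of variables formula gives convergence in total variation. Larger $j$ follow by induction, because $K^2w$ has a modulus of continuity in $\bar h$ that depends only on $\|w\|_0$.

For (\ref{eq:parts}), the terms $I-mK$ contribute $m+1$. In each remaining power of $K$, approximate the density of the spherical steps within $2^{-m}$ in $L^1$ by a smooth function of compact support, and integrate by parts. Directional derivatives of the normal density have $L^1$ norm at most one, so $C_m$ does not depend on $D$. $\Box$

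\begin{lemma}\label{L:reduce}
If $k\le\bar k$ and $\|v_j\|_1$ is below an absolute constant for all $j\le k$, then
\[
e_{n,k}=-\{v_{k+1}(0)-v_k(0)\}\{1+O(\|v_k\|_1+\delta)\}+O(n^{C_0-M}).
\]
The first implied constant is absolute.
\end{lemma}

\pf{Proof} We first show that $v_j$ hardly depends on its last coordinates. Let $o_i(j)$ be the supremum of $|v_j(h)-v_j(\tilde h)|$ over pairs that agree in their first $D_i$ coordinates. For $i\ge2$, compare $Q[f-v_j^+]$ at such a pair. Replacing the function $(f-v_j^+)(\tilde h,\cdot)$ by $(f-v_j^+)(h,\cdot)$ moves the quantile by at most $o_i(j)$ plus a negligible term. It remains to change the density. The region of integration differs from one determined by the first $D_{i-1}$ coordinates of $z$ in a set of normal measure $O(o_{i-1}(j))$, again up to a negligible term. The two densities have the same marginal on those coordinates, and they differ by at most $2\delta$. By (\ref{eq:slope}),
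\[
o_i(j+1)\le2o_i(j)+C\delta\,o_{i-1}(j)+n^{-M}.
\]
Since $o_1\le1$ and $o_i(0)=0$, it follows that $o_i(j)\le2^j\{(Cj\delta)^{i-1}+Cn^{-M}\}$. Hence $o_{5M+1}(j)=O(2^jn^{-M})$.

We may therefore set the remaining coordinates of $z$ to zero, apply (\ref{eq:transfer}) and (\ref{eq:U}), and restore them. For $t$ near $\alpha$ and $G\in\mathcal{G}_{\bar k+1-j}\cup\{F\}$, this gives
\begin{equation}\label{eq:true}
P_G\{U(\hat G,\theta(G))-v_j(h(\hat G))\le t\}=\Pi[f-v_j^+](t,h(G))+O(2^jn^{-M}).
\end{equation}
Let $E_j$ be the supremum of $|\beta_j(G)-\alpha-v_j(h(G))|$ over $\mathcal{G}_{\bar k+2-j}$. Since $u_j(G)$ is the $\alpha$ quantile of $U-\beta_j(\hat G)$, (\ref{eq:true}) and (\ref{eq:slope}) give $E_{j+1}\le2E_j+C2^jn^{-M}$. Thus $E_k\le Ck2^kn^{-M}=O(n^{C_0-M})$. Finally take $G=F$ in (\ref{eq:true}), and use (\ref{eq:slope}) between $t=\alpha$ and $t=\alpha+Q[f-v_k^+](0)$. $\Box$

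\begin{lemma}\label{L:poly}
For each fixed $k$, $\|v^0_k\|_2=\tO(n^{-1/2})$. There is a $k_0$ such that $\|v^0_{k_0+1}-v^0_{k_0}\|_1\le n^{-M}$.
\end{lemma}

\pf{Proof} The functions $S^0-|\bar z|$, $R^0-|\bar z|$ and $p$ have expansions of every order in positive powers of $n^{-1/2}$. The coefficients are polynomial in $(h,y)$ and smooth in $\bar z$, and in each norm $\|\cdot\|_m$ the remainder is $\tO$ of the first omitted power. Composition, solving for $\varrho_g$ or $Q[g]$, and integration preserve this property. So for fixed $k$, the function $u^0_k=v^0_{k+1}-v^0_k$ has an expansion $\sum_{l\ge1}n^{-l/2}u_{k,l}(h)$ with polynomial coefficients. By (\ref{eq:Q0}),
\[
u^0_{k+1}=(I-K)u^0_k+O(\delta\|u^0_k\|_1).
\]
If the coefficients of $u^0_k$ below order $l$ vanish, then so do those of $u^0_{k+1}$, and $u_{k+1,l}=(I-K)u_{k,l}$, with $y$ unconditioned. The operator $I-K$ lowers the degree of a polynomial and annihilates constants. Each order is thus removed in finitely many steps. $\Box$

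\medskip
Choose $\bar\epsilon=\tO(\epsilon_n)$ with $\bar\epsilon\ge\epsilon_n+\|\zeta\|_1$. Put $w_k=v_k-v^0_{\min(k,k_0)}$ and $W_k=\|w_k\|_1+\bar\epsilon$, and let $K_k=K_g$ with $g=f-v_k^+$. Apply Lemma \ref{L:Q} with $g_1=\zeta-w_k^+$, and note that $n^{-M}\le\delta\bar\epsilon$. While $W_k$ is small we obtain
\begin{align}
w_{k+1}&=(I-K)w_k+\langle\zeta\rangle+O\{(W_k+\delta)W_k\},\label{eq:w0}\\
\nabla w_{k+1}&=(I-K_k)\nabla w_k+\langle\nabla_h\zeta\rangle_g+O(\delta W_k).\label{eq:w1}
\end{align}

\begin{lemma}\label{L:growth}
There are absolute constants $c,C$ such that, if $W_j\le c$ for all $j<k$, then
\begin{equation}\label{eq:duhamel}
\Big\|w_k-\sum_{j<k}(I-K)^j\langle\zeta\rangle\Big\|_0\le C\sum_{j<k}\|(I-K)^{k-1-j}\|(W_j+\delta)W_j,
\end{equation}
and, when $d\ge2$,
\begin{equation}\label{eq:LY}
W_k\le C\sum_{j\le k}\lambda^{(k-j)/2}(\|w_j\|_0+\bar\epsilon).
\end{equation}
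\end{lemma}

\pf{Proof} Iterating (\ref{eq:w0}) gives (\ref{eq:duhamel}). Equations (\ref{eq:w0}) and (\ref{eq:w1}) also give $W_{j+1}\le CW_j$. Fix $m$ with $3m+4\le\lambda^{m/2}$. Iterating (\ref{eq:w1}) $m$ times and using (\ref{eq:block}) and (\ref{eq:parts}), we get
\[
\|\nabla w_{j+m}\|_0\le(3m+4)\|\nabla w_j\|_0+C(\|w_j\|_0+\bar\epsilon).
\]
Since $W_j\le C\bar\epsilon$ for $j<m$, this proves (\ref{eq:LY}). $\Box$

\medskip
Let $t_d>0$ be a point at which $L_d$ attains its minimum.

\begin{lemma}\label{L:lower}
Let $d\ge2$. Suppose that $a-a^0-\epsilon_n\nabla\phi(\bar h)$ and its first two derivatives are $\tO(\epsilon_nn^{-1/2})$, where either
\begin{enumerate}
\item[(i)] $\phi(x)=\pm|x|^{s+1}/(s+1)$, with $s>2$ not an odd integer, or
\item[(ii)] $\phi(x)=\cos(t_dx_1/r)$.
\end{enumerate}
There are $k_1$, $c_1>0$ and numbers $\gamma_k$ such that, uniformly over $k\ge k_1$ with $\epsilon_n|\gamma_k|\le c_1$,
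\[
e_{n,k}=\epsilon_n\gamma_k\{1+O(\epsilon_n|\gamma_k|)+o(1)\}.
\]
For some $\gamma\ne0$, $\gamma_k\sim\pm\gamma k^{-1/2}\lambda^k$ in case (i) and $\gamma_k=\gamma\lambda^k$ in case (ii). In case (ii), $c_1$ and the implied constant are absolute.
\end{lemma}

\pf{Proof} \textit{The initial error.} Put $b=\nabla\phi$. Up to $\tO(\epsilon_nn^{-1/2})$,
\[
S-S^0=\epsilon_n\omega'\{b(\bar h+\bar z)-b(\bar h)-\nabla b(\bar h)\bar z\},
\]
and $R-R^0$ is the same expression with $\nabla b(\bar h+\bar z)$ in the last term. To the same accuracy, (\ref{eq:U}) gives
\[
\langle\zeta\rangle=H'(r)\{\langle R-R^0\rangle-K\langle S-S^0\rangle\}=\epsilon_n\mathcal{L}\phi(\bar h),
\]
which defines a translation invariant linear operator $\mathcal{L}$. Apply it to $e^{i\xi'x}$, and write $t=r|\xi|$ and $L=L_d(t)$. The averages for $R$ and $S$ multiply this function by $(tL'-t^2L'')/r$ and $(tL'+t^2/d)/r$, and $K$ multiplies it by $L$. Bessel's equation $L''+(d-1)L'/t+L=0$ shows that the multiplier of $\mathcal{L}$ is
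\[
m(t)=r^{-1}H'(r)\{(d-L)tL'+(1-1/d)t^2L\}.
\]
At a minimum of $L_d$ we have $L'=0$ and $L''=-L>0$. Since $d\ge2$, $m$ is strictly negative there.

\textit{Linear growth.} Let $\phi_k=(I-K)^k\mathcal{L}\phi$ and $\gamma_k=-\phi_k(0)$. In case (ii), $\phi_k=\lambda^km(t_d)\phi$. In case (i), let $T$ be the Taylor polynomial of the cosine containing the powers below $s+1$. The function $\cos-T$ has constant sign, and $s+1$ is not an even integer. Scaling and rotation invariance therefore give
\[
\phi(x)=c_s\int\{\cos(\xi'x)-T(\xi'x)\}|\xi|^{-d-s-1}\,d\xi,\qquad c_s\ne0.
\]
The integral may be differentiated twice. The operator $\mathcal{L}$ does not raise the degree of a polynomial and $I-K$ lowers it. So for large $k$,
\[
\phi_k(x)=c_s\int\{1-L_d(r|\xi|)\}^k\,m(r|\xi|)\cos(\xi'x)\,|\xi|^{-d-s-1}\,d\xi.
\]
Here $m(t)=O(t^2)$, and $L_d(t)\to0$ as $t\to\infty$. Laplace's method in the radial variable gives the stated form of $\gamma_k$, and the same order for the integral of the absolute value. In both cases, then, $\sup|\phi_k|\le C|\gamma_k|$ for all $k$ from some $j_0$ on, with $j_0=0$ in case (ii).

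\textit{Nonlinear terms.} Put $x_k=\epsilon_n|\gamma_k|$ for $k\ge j_0$, and $x_k=\epsilon_n$ otherwise. Then $x_k=\epsilon_n\lambda^kn^{o(1)}$, and $x_j\le C\lambda^{-3(k-j)/4}x_k$ for $j\le k$. After enlarging $\bar\epsilon=\tO(\epsilon_n)$, we can choose $B$ such that $\epsilon_n\sum_{j<k}\|\phi_j\|_0\le(B-1)x_k+\bar\epsilon$ for all $k$.

Suppose that $x_k\le c_1$ and that $\|w_j\|_0\le Bx_j+\bar\epsilon$ for all $j<k$. If $c_1$ is small, (\ref{eq:LY}) gives successively
\begin{equation}\label{eq:Wj}
W_j\le CBx_j+C\bar\epsilon\lambda^{j/2}\le c,\qquad j<k.
\end{equation}
Insert this in (\ref{eq:duhamel}). Use $\|(I-K)^i\|\le C\lambda^{5i/4}$ for the terms $x_j^2$, and $\|(I-K)^i\|=\tO(\lambda^i)$ for the others. The result is
\begin{equation}\label{eq:lin}
\Big\|w_k-\epsilon_n\sum_{j<k}\phi_j\Big\|_0\le CB^2x_k^2+\tO(\delta\epsilon_n\lambda^k)=CB^2x_k^2+o(x_k).
\end{equation}
For small $c_1$ this is at most $x_k$, which completes the induction. After reducing $c_1$, we may subtract (\ref{eq:lin}) at $k$ and $k+1$. Lemma \ref{L:reduce} then gives the formula for $e_{n,k}$, with $k_1=\max(k_0,j_0)$.

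\textit{Absolute constants in case (ii).} The only constant in this argument that depends on $D$ is the one in $\|(I-K)^i\|\le C\lambda^{5i/4}$. Let $\nabla_\perp$ be the gradient in the last $D-d$ coordinates of $h$. As $\phi$ is smooth, the expansion of $\zeta$ holds with one derivative, so $\nabla_\perp\zeta=\tO(\epsilon_nn^{-1/2})$. By (\ref{eq:w1}),
\[
\nabla_\perp w_{j+1}=(I-K_j)\nabla_\perp w_j+O(\delta W_j).
\]
By (\ref{eq:Wj}), $W_j$ exceeds any given positive constant for only boundedly many $j<k$. Lemma \ref{L:K}, with $m$ arbitrarily large, then shows that a product of $i$ consecutive factors $I-K_j$ has norm $\tO(\lambda^i)$. Hence $\|\nabla_\perp w_j\|_0=\tO(\delta\epsilon_n\lambda^j)$. At an error of this size, which (\ref{eq:lin}) already allows, we may replace $K$ in (\ref{eq:w0}) by the spherical average in $\bar h$ alone. For that operator Lemma \ref{L:K} applies with $D=d$. $\Box$

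\pf{Proof of Theorem \ref{T:upper}} Let $A^0$ be the Taylor polynomial of $A$ of degree $\lceil s\rceil-1$. Then (\ref{eq:close}) holds with $\nu=(s-1)/2$. We need only consider $k$ with $\epsilon_n\lambda^k\le n^{-\iota}$, since the bound is otherwise trivial. Choose $\Lambda>\lambda$ with $(\Lambda/\lambda)^{\bar k}\le n^{\iota/2}$, so that $\bar\epsilon\Lambda^{k+1}=o(1)$.

We claim that $W_i=O(\bar\epsilon\Lambda^i)$ for $i\le k+1$. If $d=1$, (\ref{eq:w0}) and (\ref{eq:w1}) give $\|w_{i+1}\|_1\le\{2+o(1)\}\|w_i\|_1+C\bar\epsilon$, and the claim follows by induction. If $d\ge2$, suppose that $\|w_j\|_0\le B\bar\epsilon\Lambda^j$ for $j<i$, with $B\ge1$. By (\ref{eq:LY}), $W_j\le CB\bar\epsilon\Lambda^j=o(1)$. Apply (\ref{eq:duhamel}), and Lemma \ref{L:K} with a rate between $\lambda$ and $\Lambda$. This gives $\|w_i\|_0\le\{C'+o(1)\}\bar\epsilon\Lambda^i$ with $C'$ free of $B$, so $B=C'+1$ proves the claim.

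For $k\ge k_0$ we have $v_{k+1}-v_k=w_{k+1}-w_k$, and Lemma \ref{L:reduce} gives the stated bound. For fixed $k$ the same lemma gives $e_{n,k}=\tO(n^{-1/2})$. $\Box$

\pf{Proof of Theorem \ref{T:mean}} Apply Theorem \ref{T:upper} to the identity map, with $s$ sufficiently large. $\Box$

\pf{Proof of Theorem \ref{T:sharp}} Here $a(h)=\bar h\pm n^{-(s-1)/2}\bar h|\bar h|^{s-1}$, so Lemma \ref{L:lower}(i) applies with $A^0$ the identity and $\nu=(s-1)/2$. This gives the first assertion. If $c_1$ is small, $|e_{n,k}|$ lies between $x_k/2$ and $2x_k$ for $k\ge k_1$ and $x_k\le c_1$, and earlier errors tend to zero. For small $\varepsilon$, the first error exceeding $\varepsilon$ therefore occurs when $n^{-(s-1)/2}k^{-1/2}\lambda^k$ lies between two positive constants. Taking logarithms completes the proof. $\Box$

\pf{Proof of Theorem \ref{T:smooth}} Sufficiency follows from Theorem \ref{T:upper}. Suppose that $k_n/\log n$ is unbounded. The functions satisfying Assumption 3 form a dense open set. Take one of them, $A_*$, in normalized coordinates, and an integer $\nu\ge1$. With $\phi$ as in Lemma \ref{L:lower}(ii), put
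\begin{equation}\label{eq:An}
A_n(\eta)=A_*(\eta)+n^{-\nu-1/2}(\nabla\phi)(n^{1/2}\bar\eta).
\end{equation}
Then $A_n\to A_*$ with all derivatives of order at most $2\nu$. Let $A^0$ be the Taylor polynomial of $A_*$ of degree $2\nu+1$. Lemma \ref{L:lower}(ii) applies uniformly to all $A$ within $n^{-\nu-1}$ of $A_n$ in the $C^2$ norm on the unit ball. For large $n$, all these $A$ have $N_n(\varepsilon_0)\le\bar k$, with $\varepsilon_0$ absolute. Also $\bar k\le k_n$ for infinitely many $n$. Since $A_*$ and $\nu$ are arbitrary, for every $n_0$ the set $\bigcup_{n\ge n_0}\{A:N_n(\varepsilon_0)\le k_n\}$ contains a dense open set. The intersection over $n_0$ is residual, and by Baire's theorem it contains functions satisfying Assumption 3. $\Box$

\pf{Proof of Theorem \ref{T:prepivot}} We have $U_k(G,\theta)=\Theta_k(U(G,\theta),G)$, where $\Theta_0(t,G)=t$ and
\[
\Theta_{k+1}(t,G)=P_G\{\Theta_k(U(\hat G,\theta(G)),\hat G)<\Theta_k(t,G)\}.
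\]
These functions are nondecreasing in $t$. Their local versions $t-v_k(t,h)$, for $t$ near $\alpha$, satisfy
\begin{equation}\label{eq:pre}
\begin{split}
t-v_{k+1}(t,h)&=\Pi[g_k](t-v_k(t,h),h),\\
g_k&=f-v_k(H(|\bar z|)+f,\,h+z).
\end{split}
\end{equation}
Take $a=a^0+\epsilon\nabla\phi(\bar h)$ with $\phi$ as in Lemma \ref{L:lower}(ii), and solve (\ref{eq:pre}) as a formal series $\sum_{l+m\ge1}n^{-l/2}\epsilon^mv_{k,l,m}(t,h)$. Let $K^{(t)}$ be $K$ with radius $H^{-1}(t)$. Then $v_{k+1,l,m}-(I-K^{(t)})v_{k,l,m}$ is a sum of multilinear expressions in coefficients of lower total order and their derivatives. The expressions do not depend on $k$, and in each the indices $m$ add up to at most $m$.

By induction on $l+m$, each coefficient is a sum over $|j|\le m$ of $\exp(ijt_dh_1/r)$ times a polynomial in the first $D_{l+m+1}$ coordinates of $h$. The polynomials are smooth in $t$ and have degrees bounded in $k$. On such functions $I-K^{(t)}$ acts as a triangular matrix, smooth in $t$, with diagonal entries in $[0,\lambda]$. Its $k$th power, and every $t$-derivative of that power, is $O(k^C\lambda^k)$ for some $C$. For $j=0$ the matrix is nilpotent. It follows inductively that $v_{k,l,0}$ is eventually constant in $k$, and that $v_{k,l,m}$ and its derivatives are $\tO(\lambda^{mk})$ on our cubes.

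Fix $\iota\in(0,1/2)$ and consider $k\le\bar k$ with $\epsilon\lambda^k\le n^{-\iota}$. Truncate the series at $l+m\le J$, and take $M\ge J$. Multiply $n^{-1/2}$ and $\epsilon$ by a common factor $\tau\in[0,1]$. The $i$th $\tau$-derivative of each of $f$, $p$ and $v_k$ is $\tO(n^{-i\iota})$ in every fixed smooth norm. By Taylor's formula in $\tau$, the truncated series satisfies (\ref{eq:pre}) up to $\tO(n^{-(J+1)\iota})$.

Let $E_k$ be the largest difference between $\Theta_k$ and its truncated local version, over $G\in\mathcal{G}_{\bar k+2-k}$ and over an interval about $\alpha$ that shrinks by $n^{-\iota/2}$ at each step. Values of $U$ outside the interval are classified correctly by monotonicity. Equations (\ref{eq:transfer}), (\ref{eq:U}) and (\ref{eq:slope}) give
\[
E_{k+1}\le3E_k+\tO(n^{-(J+1)\iota}+n^{-M}).
\]
This remains true if $a$ and its gradient are changed by $\tO(n^{-M})$. Since $3^{\bar k}\le n^{2C_0}$, taking $J$ large makes $E_k$ smaller than any prescribed power of $1/n$.

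To that accuracy, $e^P_{n,k}=\Pi[g_k](\alpha,0)-\alpha$. Once the retained $v_{k,l,0}$ are constant in $k$, (\ref{eq:pre}) shows that the retained terms of this expression with $m=0$ vanish. Part (i) follows on taking $\epsilon=0$, $C_0\ge C$, and $A^0$ a Taylor polynomial of high degree. For $\epsilon=n^{-\nu}$, the term with $(l,m)=(0,1)$ is $\gamma\epsilon\lambda^k$, with $\gamma$ as in Lemma \ref{L:lower}(ii). The other terms are $\tO(n^{-\iota}\epsilon\lambda^k)$. The largest admissible $k$ thus gives $|e^P_{n,k}|\ge n^{-2\iota}$. This holds for every $A$ within $n^{-M-1}$ of the function (\ref{eq:An}) in the $C^2$ norm on the unit ball. The category argument used for Theorem \ref{T:smooth}, with an intersection over a sequence $\iota\to0$, proves (ii). $\Box$

\pf{Proof of Theorem \ref{T:binom}} This proof does not use the lemmas. Identify a Bernoulli distribution with $n$ times its mean, $j$. Put $\ell=\log n$ and
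\begin{gather*}
\sigma(j)=\{j(1-j/n)\}^{1/2},\qquad x(j)=r\sigma(j),\qquad\Delta=H'(r)/\sigma(n\pi_*),\\
I_k=\{j:|j-n\pi_*|\le(\ell-k)\ell n^{1/2}\}.
\end{gather*}
For $j\in I_{k+1}$, let $J$ be binomial with $n$ trials and mean $j$. We discard the event $|J-j|>\ell n^{1/2}$, which has negligible probability, so that $J\in I_k$. The normal approximation with continuity and skewness corrections has error $O(n^{-1})$ (Uspensky, 1937, Chapter VII). For a set of $i$ consecutive integers with midpoint within one of $j$, the skewness terms cancel to that order, and its probability is
\begin{equation}\label{eq:usp}
H\{i/(2\sigma(j))\}+O(n^{-1}).
\end{equation}

Write $T=|J-j|/\sigma(j)$, and let $U$ be the value of $U(\hat G,\theta(G))$ at $J$. By (\ref{eq:usp}), $U=H(T)+O(\Delta)$ and $P(U\le t)=t+O(\Delta)$ for $0\le t\le1$. Hence $v_k=\beta_k-\alpha$ satisfies $\max_{I_{k+1}}|v_{k+1}|\le2\max_{I_k}|v_k|+O(\Delta)$, so $v_k=O(2^k\Delta)$ on $I_k$. Call $J$ \textit{critical} if $|T-r|\le C_12^k\Delta$. Choose $C_1$ large and then $c$ small. For noncritical $J$ and $|u|\le2^{k+2}\Delta$, each of $U\le\beta_k(J)+u$ and $U\le\alpha+u$ is then equivalent to $T<r$. For critical $J$, the formula $x'(j)=r(1-2j/n)/\{2\sigma(j)\}$ and the choice of $\pi_*$ give
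\begin{equation}\label{eq:phase}
x(J)=x(j)+\tfrac12\,\mathrm{sign}(J-j)+O(|T-r|+\ell^2\Delta).
\end{equation}

Let $\fr(x)$ be the fractional part of $x$. Define functions of period one by $y_0=0$ and $y_{k+1}(x)=y_k(x)-y_k(x+\frac12)-\fr(x)$. Explicitly,
\[
y_k(x)=(2^{k-2}-\tfrac12)(-1)^{\lfloor2x\rfloor}-\fr(x),\qquad k\ge1.
\]
Call $j\in I_k$ \textit{$k$-safe} if $x(j)$ is at distance at least $\rho/2+C_2(2^k+k\ell^2)\Delta$ from $\frac12\mathbb{Z}$. Let $E_k$ be the maximum of $|v_k(j)-\Delta y_k(x(j))|$ over $k$-safe integers. We prove inductively that
\begin{equation}\label{eq:Ek}
E_{k+1}\le2E_k+O(\ell^2\Delta^2),\qquad\text{and hence}\qquad E_k=O(2^k\ell^2\Delta^2).
\end{equation}

Let $j$ be a $(k+1)$-safe integer and write $x=x(j)$. If $C_2$ is large, (\ref{eq:phase}) shows that each critical $J$ is $k$-safe, and that $x(J)$ lies, modulo one, in the same linear piece of $y_k$ as $x+\frac12$. Define $m\ge0$ by $J\in\{j-m,\,j+m+1\}$. By (\ref{eq:usp}), $U=H\{(|J-j|-\frac12)/\sigma(J)\}+O(n^{-1})$. For both values of $J$, (\ref{eq:phase}) gives
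\[
|J-j|-\tfrac12-x(J)=m-x+O(|T-r|+\ell^2\Delta).
\]
Also $|T-r|=O\{\Delta(|m-x|+1)\}$. For critical $J$, it follows that $U-\beta_k(J)+\Delta y_k(x+\frac12)$ is within $E_k+O(\ell^2\Delta^2)$ of
\[
\Delta(m-x)\{1+O(|T-r|+\ell^2\Delta)\}.
\]
The factor in braces lies in $[\frac12,2]$ when $c$ is small, and it is $1+O(\ell^2\Delta)$ when $m-x$ is bounded. Up to $O(\ell^2\Delta^2)$, the last display is therefore at most $-\Delta\fr(x)$ for $m\le\lfloor x\rfloor$, and at least $-\Delta\fr(x)$ for $m\ge\lfloor x\rfloor$. By (\ref{eq:usp}),
\begin{align*}
P(m<\lfloor x\rfloor)&=\alpha-\Delta\fr(x)+o(\Delta)<\alpha,\\
P(m\le\lfloor x\rfloor)&=\alpha+\Delta\{1-\fr(x)\}+o(\Delta)>\alpha.
\end{align*}
Thus $u_k(j)$ is within $E_k+O(\ell^2\Delta^2)$ of $-\Delta\{\fr(x)+y_k(x+\frac12)\}$, which proves (\ref{eq:Ek}).

Finally take $j=n\pi_n$, which is $(k+1)$-safe if $c$ is small. For every critical $J$, $v_k(J)$ is within $\Delta+E_k$ of $\Delta y_k(x_n+\frac12)$. Since $P(U\le t)=t+O(\Delta)$, we obtain $e_{n,k}=\Delta y_k(x_n+\frac12)+O(\Delta+E_k)$. This is the stated expansion, and the formula for $N_n(\varepsilon)$ follows from it. $\Box$

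\end{document}
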